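# Noisy Chords Do Not Give Strongly Polynomial Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bárász and Vempala proposed solving linear programs by affine-invariant shortcuts between vertices. They suggested that chords through the middle of the improving region would give a polynomial, and hence a strongly polynomial, bound. We study algorithms built on this suggestion. A phase releases all constraints, shoots a chord at an improving target, and repeats inside the facet it hits until it reaches a vertex. When the target is an average of random samples, the expected number of phases is polynomial in the input length. We prove that it is not strongly polynomial. The same holds for every rule whose targets have density at most $\Phi(m,n)$ times the uniform density, for any function $\Phi$, even if the rule knows the optimum. For $n\ge5$ and $m\ge7n$, we construct programs with at most $n$ variables and $m$ inequalities on which all such rules take at least $\lfloor m/n\rfloor^{\lfloor (n-1)/4\rfloor}/n$ phases with high probability. This is optimal up to the constant in the exponent. The bound does not apply to noise-free rules or to the original algorithm of Bárász and Vempala.

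**Keywords:** Linear Programming, Affine-invariant Algorithms, Strongly Polynomial, Lower Bounds

## 1 Introduction

The classical algorithms for the linear program

$$\max\ c\cdot x\quad\text{s.t.}\quad Ax\le b,\qquad A\in\mathbb R^{m\times n},$$

make progress in two different ways. The simplex method moves between vertices. Its number of steps is bounded in terms of $m$ and $n$, but the bound is exponential for the standard pivot rules [KM72, AZ99]. Geometric methods use central points to shrink the optimality gap at a steady rate. They are polynomial, but their number of steps grows with the encoding length $L$. A strongly polynomial algorithm based on quite different ideas was announced in 2026 (see [LTF26] for the history and a faster version). Our question is whether the two classical kinds of progress, taken together, are already enough.

Bárász and Vempala [BV10] proposed such a combination. Their Algorithm AFFINE leaves a vertex along a chord, continues along a chord of the facet it hits, and so descends through faces to a better vertex. They proved it efficient on the deformed products that defeat the classical pivot rules. For general programs they offered a heuristic in two parts. Put the region above the current vertex in isotropic position. First, if the chord is likely to meet the unit ball, the algorithm is polynomial. Second, affine invariance should turn this into a strongly polynomial bound.

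We now know that affine invariance alone does not do this. Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18] proved an exponential lower bound for log-barrier interior point methods. Allamigeon, Gaubert and Vandame [AGV22] extended it to all self-concordant barriers, and Kaul and Végh [KV26] to Markov decision processes. These results bound the number of segments of a path that stays in a neighborhood of the central path, its *straight line complexity* [ADL+22]. They do not address the distinctive feature of [BV10]. There, every chord runs to the boundary, and the descent to a vertex can shrink the gap by a factor that is not bounded in terms of $m$ and $n$.

The main contribution of this paper is a lower bound that survives these descents. We consider a scheme, Algorithm CHORD, in which a subroutine aims each chord at a point of the improving region. With a sampling subroutine, the scheme is affine-invariant and its chords are likely to meet the unit ball. It takes $O(nL)$ vertex-to-vertex phases in expectation, so the first part of the heuristic holds.

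The second part fails for every subroutine whose aim has a little noise. It suffices that the target has density at most $\Phi$ times the uniform density on the improving region, where $\Phi$ is any function of $m$ and $n$. This includes aiming at the centroid, at the analytic center, or at the optimum itself, with relative noise $2^{-2^m}$. For $m\ge 7n$, the worst-case number of phases is then $(m/n)^{\Theta(n)}$, as is the trivial bound given by the number of vertices. The hard instances depend on $\Phi$ and have exponentially long coefficients, which the $O(nL)$ bound makes unavoidable. For shorter inputs we obtain a lower bound of $L/(\mathrm{poly}(m)\log\Phi)$ phases, which is tight up to the polynomial factor.

Our polytopes are simple, and the starting vertex is one pivot away from the optimum. Thus neither degeneracy nor the length of edge paths causes the difficulty. The underlying geometric theorem also allows descents to be interleaved with arbitrarily long steps inside a wide neighborhood of the central path.

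The skeleton of the construction is a $k$-fold version of the program of [ABGJ18]. We describe it by sawtooth functions around a square root, as in [KV26]. The new ingredient makes this skeleton work on the boundary. Each of its variables is paired with a second coordinate and confined to a pentagon with two very short sides. We show that a noisy descent avoids the faces on which the skeleton would stop working, although it renormalizes in every face it enters.

## 2 Algorithm CHORD

We assume that $P=\{x:Ax\le b\}$ is a full-dimensional polytope and that $c$ takes distinct values on its vertices. For a face $F$ and a point $z\in F$, write

$$F_z=\{x\in F: c\cdot x\ge c\cdot z\}.$$

Volumes and uniform distributions on $F_z$ refer to the affine hull of $F$.

> **Algorithm: CHORD**
>
> INPUT: A polytope $P$, an objective $c$ and a vertex $z$.
>
> OUTPUT: The optimal vertex.
>
> Until $z$ is optimal, perform a *phase*:
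>
> 1. (Release) Set $F:=P$.
> 2. While $\dim F>0$, perform a *step*:
>    - (a) (Aim) Let $K=F_z$. Obtain a target $y\in K$ from a subroutine.
>    - (b) (Shoot) Replace $z$ by the last point of $F$ on the ray from $z$ through $y$.
>    - (c) (Restrict) Replace $F$ by the smallest face containing $z$.

The set $K$ always has the same dimension as $F$. Every step lowers this dimension, so a phase has at most $n$ steps. Here are two subroutines.

> **Subroutine SAMPLE**
>
> Return the average of $4n$ independent uniform points of $K$.

> **Subroutine NOISY($\sigma$)**, for $0<\sigma<1$
>
> 1. Choose $y^*\in K$ by any method.
> 2. Return $(1-\sigma)y^*+\sigma y'$, where $y'$ is a fresh uniform point of $K$.

**Definition 1.** *A subroutine is $\Phi$-diffuse if, conditioned on the history of the run, its target satisfies $\Pr[y\in S]\le\Phi\operatorname{vol}(S)/\operatorname{vol}(K)$ for every measurable $S\subseteq K$.*

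NOISY($\sigma$) is $\sigma^{-n}$-diffuse. SAMPLE is $(4n)^n$-diffuse, as one sees by conditioning on all samples but one. The definition places no limit on computation.

The next lemma confirms the first part of the heuristic. Its argument is standard for sampling methods [PSZ89, BV04]. We treat sampling as a primitive and count phases.

**Lemma 1.** *With SAMPLE, Algorithm CHORD is affine-invariant, each chord meets the unit ball of the isotropic position of $K$ with probability at least $3/4$, and the expected number of phases is $O(nL)$. With NOISY($\sigma$) and $y^*$ the best vertex of $F$, the number of phases is $O(1+L/\log(1/\sigma))$.*

*Proof.* Affine bijections preserve uniform distributions, averages, rays and faces. If $K$ is isotropic, then $\mathbb E\|y\|^2=\dim K/(4n)\le1/4$, and Markov's inequality gives the claim about the unit ball.

The objective values of vertices are ratios of subdeterminants of the data. Hence the gap at a nonoptimal vertex lies between $2^{-O(L)}$ and $2^{O(L)}$ [Sch86]. A phase ends at a point at least as good as its first target.

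For SAMPLE, the mean of that target is the centroid of $P_z$. At the centroid of an $n$-dimensional convex body, a linear function exceeds its minimum by at least $1/(n+1)$ of its range. So each phase multiplies the expected gap by at most $1-1/(n+1)$. The probability of needing more than $T$ phases is therefore at most $2^{O(L)}e^{-T/(n+1)}$. For NOISY($\sigma$), each phase multiplies the gap by at most $\sigma$. □

Algorithm AFFINE is not a diffuse instance of this scheme. It stays in the face spanned by the improving edges at the current vertex, and when that face is proper, its chord misses the interior of $P_z$. Step 1 is what allows the premise of the heuristic to hold at every vertex.

## 3 Preliminaries

### 3.1 Walks

For a face $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull. We measure distances in a convex body $K$ by its difference body $K-K$, which is convex and symmetric about $0$. This measure is affine-invariant. Fix $0<\eta\le1$.

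**Definition 2.** *Let $z_0\in P$ and let $z_1,\dots,z_\nu\in K=P_{z_0}$, where $\nu\ge1$. Put $F_0=P$, and for $i\ge1$ let $F_i$ be the smallest face containing $z_i$. The polygonal path $z_0,\dots,z_\nu$ is an $\eta$-descent if, for every $i\ge1$,*

1. *$F_i$ is $F_{i-1}$ or a facet of $F_{i-1}$, and*
2. *$z_i+\eta\big((K-K)\cap\operatorname{lin}F_i\big)\subseteq P$.*

Thus a descent enters faces one dimension at a time, and never lands extremely close to the boundary of the face it enters.

**Definition 3.** *A point $x\in P$ is $\eta$-central if $x+\eta(P_x-P_x)\subseteq P$. An $\eta$-walk is a concatenation of $\eta$-descents and of segments consisting of $\eta$-central points.*

Central points include those of the wide neighborhoods used by interior point methods. To see this, let $s(x)=b-Ax$, and suppose that a dual feasible $\pi$ satisfies $\pi_is_i(x)\ge\eta\,\pi\cdot s(x)>0$ for all $i$. For $x'\in P_x$ we have

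$$\pi_is_i(x')\le\pi\cdot s(x')\le\pi\cdot s(x).$$

Hence $0\le s_i(x')\le s_i(x)/\eta$ for all $i$, and $x$ is $\eta$-central.

### 3.2 The polytope

Fix integers $\ell\ge1$ and $k\ge2$, and let $\eta\le1$ be an integer power of two. Put

$$N=k^\ell,\qquad \epsilon=\eta^2/64,\qquad t=(8/\epsilon)^\ell,\qquad \tau=t^{-2N}/2.$$

There is a variable $g$, constrained by $0\le g\le1$, which will be close to the optimality gap. There are also $\ell$ levels with two *gates* each. A gate has an *output* variable, a *lateral* variable, and a list of *forms*.

The outputs at level $r$ are called $p_r$ and $q_r$, and we set $p_0=1$, $q_0=g$. For $1\le r\le\ell$, let $h=k^{\ell-r}$ and

$$f_{r,i}=t^{-ih}p_{r-1}+t^{ih}q_{r-1},\qquad 0\le i\le k.$$

The forms of the gate with output $p_r$ are the $f_{r,i}$ with $i$ even. The forms of the gate with output $q_r$ are the $t^{-h}f_{r,i}$ with $i$ odd.

A gate with output $u$ and lateral variable $w$ contributes two *hidden* inequalities,

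$$w\le2u,\qquad -w\le2u,\tag{1}$$

and, for each of its forms $f$, three *visible* inequalities,

$$u\le f+\tau',\qquad w\le u+\epsilon(f+\tau''),\qquad -w\le u+\epsilon(f+\tau''').\tag{2}$$

Every visible inequality has its own *offset* ($\tau'$, $\tau''$ or $\tau'''$) in $[\tau,2\tau]$, to be fixed in Lemma 4. Let $P=P(\ell,k,\eta)$ be the feasible set. The numbers of variables and inequalities are

$$n=4\ell+1,\qquad m=(3k+7)\ell+2.$$

We write $g(x),u(x),w(x)$ for coordinates of $x$, and $e_g,e_w$ for coordinate vectors. The *capacity* of a gate at $x$ is

$$U(x)=\tau+\min_f f(x),$$

where $f$ ranges over its forms. If all offsets were $\tau$, the pair $(u,w)$ would range over $U$ times the pentagon with vertices

$$(0,0),\qquad(\epsilon,\pm2\epsilon),\qquad(1,\pm(1+\epsilon)).$$

The hidden inequalities give the two short sides at the origin. Say that a gate is *live* at $x$ if $u(x)\ge\epsilon U(x)$, and that $x$ is *live* if all gates are.

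**Lemma 2.** *The set $P$ has the following properties.*

1. *It is full-dimensional and contains $0$. All outputs are nonnegative on it.*
2. *A point of $P$ stays feasible if we raise $g$ to any value up to $1$, if we replace an output $u$ by $\max(u,U)$, or if we replace a lateral variable by any value in $[-u,u]$.*
3. *If a visible inequality of a gate is tight at $x\in P$, the gate is live at $x$. If a hidden inequality is tight, then $u(x)\le2\epsilon U(x)$.*

*Proof.* The origin is feasible. The point with $g=1/2$, all outputs $\tau/2$ and all lateral variables $0$ is strictly feasible. Inequalities (1) imply $u\ge0$. Part 2 holds because forms have nonnegative coefficients and a lateral variable occurs only in its own gate.

For part 3, note that forms are nonnegative on $P$. So for each of the three types in (2), the minimum of form plus offset lies in $[U,2U]$. A tight inequality of the first type gives $u\ge U$. One of the other two types gives $2u\ge|w|\ge u+\epsilon U$. A tight hidden inequality gives $2u=|w|\le u+2\epsilon U$. □

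At a live point, $g$ nearly determines all the outputs. For $g\in[t^{-2N},1]$, write $g=t^{-2\lambda}$ with $\lambda\in[0,N]$, and define

$$\lambda_r=\operatorname{dist}(\lambda,\,2k^{\ell-r}\mathbb Z),\qquad \varphi_{p_r}(g)=t^{-\lambda+\lambda_r},\qquad\varphi_{q_r}(g)=t^{-\lambda-\lambda_r}.$$

For $r=0$ these two functions are $1$ and $g$. Each $\lambda_r$ is $1$-Lipschitz in $\lambda$ and vanishes at $0$. Hence, for every output $u$,

$$\varphi_u(1)=1,\qquad \varphi_u(g)\text{ is nondecreasing},\qquad\varphi_u(g)/g\text{ is nonincreasing}.\tag{3}$$

In particular $\varphi_u(g)\ge g\ge2\tau$.

**Lemma 3.** *Let $g\in[t^{-2N},1]$, and let $u$ be an output at level $r$. Among the points $x\in P$ with $g(x)=g$:*

1. *all satisfy $u(x)\le3^r\varphi_u(g)$;*
2. *all live ones satisfy $u(x)\ge\epsilon^r\varphi_u(g)$;*
3. *at least one satisfies $u(x)\ge\varphi_u(g)$.*

*Proof.* Let $h=k^{\ell-r}$. Substituting $\varphi_{p_{r-1}}(g)$ and $\varphi_{q_{r-1}}(g)$ into $f_{r,i}$ gives

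$$t^{-\lambda}\big(t^{\lambda_{r-1}-ih}+t^{ih-\lambda_{r-1}}\big).$$

This lies between $t^{-\lambda+|\lambda_{r-1}-ih|}$ and twice that number. We have $\lambda_{r-1}\in[0,kh]$ and $\lambda_{r-1}\equiv\pm\lambda\pmod{2h}$. So the minimum of $|\lambda_{r-1}-ih|$ over even $i\in\{0,\dots,k\}$ is $\lambda_r$, and the minimum over odd $i$ is $h-\lambda_r$. Under this substitution, the smallest form of either gate therefore lies in $[\varphi_u(g),2\varphi_u(g)]$.

Forms are monotone and homogeneous in $(p_{r-1},q_{r-1})$, so we can use induction on $r$. Part 1 follows from

$$u\le2\cdot3^{r-1}\varphi_u(g)+2\tau\le3^r\varphi_u(g).$$

Part 2 follows from $u\ge\epsilon U\ge\epsilon\cdot\epsilon^{r-1}\varphi_u(g)$. For part 3, set $w=0$ and $u=U$ in every gate, level by level. □

Raising $g$ to $1$ shows that all outputs are at most $3^\ell$ on $P$. So all coordinates are at most $2\cdot3^\ell$ in absolute value, and $P$ is a polytope. It remains to fix the offsets and the objective.

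**Lemma 4.** *The offsets and an objective $c$ can be chosen so that:*

1. *at each point of $P$ the tight inequalities have linearly independent normals, so $P$ is simple;*
2. *$c$ takes distinct values on the vertices, and $g(x)\le-c\cdot x\le g(x)+\tau$ on $P$;*
3. *the optimum is $0$, and $e_g$ is a vertex whose only improving edge leads to $0$;*
4. *the encoding length is $O(mn^2N\log(2/\eta))$.*

*Proof.* Choose the offsets independently and uniformly from $\{\tau(1+j2^{-m-1}):0\le j<2^{m+1}\}$. Consider a minimal set of inequalities with dependent normals. If it contains no visible inequality, it consists of $g\ge0$ and $g\le1$, which are never tight together. Otherwise, its inequalities can be tight together only if the offsets satisfy a nontrivial affine equation. This has probability at most $2^{-m-1}$. There are at most $2^m$ sets, so some choice satisfies part 1.

Let $\zeta=\tau/t$ and $c=-e_g-\xi$. Choose the entries of $\xi$ independently and uniformly from $\{j4^{-m}\zeta:0\le j<4^m\}$, and then add $3\zeta$ to each entry belonging to an output. Two given vertices tie with probability at most $4^{-m}$, and there are fewer than $4^m$ pairs. So some choice has no ties. By (1) and the bound on the coordinates, every $x\in P$ satisfies

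$$\zeta\sum_{\text{outputs }u}u(x)\ \le\ \xi\cdot x\ \le\ 8n3^\ell\zeta\ \le\ \tau.$$

This proves part 2 and shows that $0$ is optimal.

The $n-1$ hidden inequalities define the edge $[0,e_g]$. All other edges at $e_g$ lie in the facet $g=1$. On that facet $c\cdot x\le c\cdot e_g-\zeta\sum_u u(x)$, so none of them is improving.

Finally, each coefficient is a dyadic rational with $O(N\log t+m)=O(Nn\log(2/\eta))$ bits. □

## 4 Analysis

### 4.1 Walks are long

Throughout this subsection, $P=P(\ell,k,\eta)$ and $c$ are as in Lemma 4. Our main geometric result is the following.

**Theorem 1.** *Every $\eta$-walk from a point of the facet $g=1$ to the optimum has at least $N=k^\ell$ segments.*

Call a gate *free* in a face $F$ if none of its inequalities is tight throughout $F$. Call it *pinned* in $F$ if one of its visible inequalities is tight throughout $F$. A pinned gate is live on all of $F$. A gate can be neither free nor pinned only if a hidden inequality becomes tight before any visible one. The next lemma will rule this out.

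**Lemma 5.** *Let $z_0,\dots,z_\nu$ be an $\eta$-descent with $g_0=g(z_0)\ge t^{-2N}$, and let $K=P_{z_0}$. Fix a gate $(u,w)$, and put*

$$M=\max\{u(x):x\in P,\ g(x)\le g_0/2\}.$$

1. *We have $M\ge\varphi_u(g_0)/2$. On $K$ we have $g\le2g_0$ and $U\le4M$.*
2. *If $1\le i\le\nu$ and the gate is free in $F_{i-1}$, then $u(z_i)\ge\eta^2M/6$.*

*Proof.* Since $\tau\le g_0/2$, Lemma 4(2) gives

$$P\cap\{g\le g_0/2\}\ \subseteq\ K\ \subseteq\ P\cap\{g\le2g_0\}.$$

Recall that $0\in P$. Halving the point in Lemma 3(3) shows that $M\ge\varphi_u(g_0)/2$. Given $x\in K$, replace $u$ by $\max(u,U)$ and divide the resulting point by $4$. This gives a feasible point with $g\le g_0/2$, so $U(x)\le4M$. Part 1 follows.

Let $D=K-K$, and let $x^*\in K$ attain $M$. Setting the lateral coordinate of $x^*$ to $M$ or to $-M$ keeps it feasible and leaves $g$ unchanged. Both resulting points lie in $K$, so

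$$e:=2Me_w\in D.$$

The variable $w$ occurs in no other gate. Hence $e\in\operatorname{lin}F$ whenever the gate is free in $F$.

For $i\ge1$ and $s\in D\cap\operatorname{lin}F_i$, both points $z_i\pm\eta s$ are feasible. Applying $u\ge0$ and $|w|\le2u$ to them gives

$$|u(s)|\le u(z_i)/\eta,\qquad|w(s)|\le2u(z_i)/\eta.\tag{4}$$

Taking $s=e$, we obtain

$$u(z_i)\ge\eta M\quad\text{whenever $i\ge1$ and the gate is free in }F_i.\tag{5}$$

It remains to treat a gate that is free in $F_{i-1}$ but not in $F_i$. Then $F_i$ is a facet of $F_{i-1}$. There is a point $z\in K\cap F_{i-1}$ with $u(z)\ge\eta M$: take $x^*$ if $i=1$, and take $z_{i-1}$ otherwise, by (5).

Suppose that $u(z_i)<\eta^2M/6$, so that $u(z_i)\le u(z)/2$. The vector $v=z-z_i$ lies in $D\cap\operatorname{lin}F_{i-1}$ and satisfies

$$u(v)\ge u(z)/2\ge\eta M/2,\qquad|w(v)|\le2u(z)+2u(z_i)\le6u(v).$$

Both $v$ and $e$ lie in $\operatorname{lin}F_{i-1}$, in which $\operatorname{lin}F_i$ has codimension one. So there are $\alpha\ge0$ and $\beta$ with $\alpha+|\beta|=1$ such that

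$$s=\alpha v+\beta e\in\operatorname{lin}F_i.$$

As $D$ is convex and symmetric, $s\in D$. Put $Y=u(z_i)/\eta$. The first inequality of (4) gives $\alpha u(v)\le Y$, and hence $\alpha M\le2Y/\eta$. The second gives

$$2|\beta|M\le|w(s)|+\alpha|w(v)|\le2Y+6Y.$$

Therefore

$$M=\alpha M+|\beta|M\le 2Y/\eta+4Y\le 6u(z_i)/\eta^2,$$

contrary to our supposition. □

**Lemma 6.** *Let $z_0,\dots,z_\nu$ be an $\eta$-descent with $g_0=g(z_0)\ge t^{-2N}$. Then every point of the path from $z_1$ to $z_\nu$ is live, and $u(z_1)\ge\epsilon\varphi_u(g_0)$ for every output $u$. Moreover, every $\eta$-central point $x$ with $g(x)\ge t^{-2N}$ is live.*

*Proof.* Fix a gate. By Lemma 5(1) and the choice of $\epsilon$,

$$\eta^2M/6>8\epsilon M\ge2\epsilon U(x)\qquad\text{for all }x\in K.\tag{6}$$

We claim that the gate is free or pinned in every $F_i$. It is free in $F_0=P$, and once pinned it stays pinned. Suppose it is free in $F_{i-1}$. Lemma 5(2) and (6) give $u(z_i)>2\epsilon U(z_i)$. By Lemma 2(3), neither hidden inequality is tight at $z_i$. So the gate is free or pinned in $F_i$, proving the claim.

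Since the gate is free in $F_0$, we have

$$u(z_1)\ge\eta^2M/6\ge\eta^2\varphi_u(g_0)/12\ge\epsilon\varphi_u(g_0),$$

and the gate is live at $z_1$ by (6).

Now let $i\ge2$. The segment $[z_{i-1},z_i]$ lies in $K\cap F_{i-1}$. If the gate is pinned in $F_{i-1}$, it is live along the segment by Lemma 2(3). Otherwise it is free in both $F_{i-1}$ and $F_{i-2}$. Then $u\ge\eta^2M/6$ at both endpoints, and hence along the segment. So it is live there by (6).

Finally, let $x$ be $\eta$-central with $g(x)\ge t^{-2N}$. It is not optimal, so $P_x$ is full-dimensional and $x$ is an interior point of $P$. The two-term sequence $x,x$ is then an $\eta$-descent, so $x$ is live. □

*Proof.* (of Theorem 1.) We show that the walk crosses the hyperplane $p_\ell=tq_\ell$ at least $N$ times.

The starting point is a nonoptimal boundary point, so it is not $\eta$-central, and the walk begins with a descent. Let $x_0$ be the end of its first segment. Lemma 6 gives $q_\ell(x_0)\ge\epsilon$, and so

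$$p_\ell(x_0)\le3^\ell<t\epsilon\le tq_\ell(x_0).$$

Also $g(x_0)>t^{-2}$. Otherwise we could raise $g$ to $t^{-2}$, and Lemma 3(1) would give $q_\ell(x_0)\le3^\ell t^{-2}<\epsilon$.

For $1\le j\le N$, let $x_j$ be the first point of the walk with $g=t^{-2j}$. By continuity, $x_0,\dots,x_N$ exist and occur in this order, and $g\ge t^{-2N}$ up to $x_N$. We claim that every point $x$ of the walk from $x_0$ to $x_N$ satisfies

$$\tfrac12\epsilon^\ell\varphi_u(g(x))\le u(x)\le3^\ell\varphi_u(g(x))\qquad\text{for }u\in\{p_\ell,q_\ell\}.\tag{7}$$

Lemma 3 gives the upper bound, and also the lower bound when $x$ is live. By Lemma 6, the only other case is that $x$ lies on the first segment $[z_0,z_1]$ of a descent other than the initial one. There $z_0$ is live, because it ends the preceding descent or central segment. So $u\ge\epsilon^\ell\varphi_u(g(z_0))$ holds at $z_0$ by Lemma 3(2), and at $z_1$ by Lemma 6. It therefore holds at $x$. Since $g(x)\le2g(z_0)$, (3) gives $\varphi_u(g(x))\le2\varphi_u(g(z_0))$. This proves (7).

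At $x_j$ with $j\ge1$ we have $\lambda=j$. Thus $\lambda_\ell$ is $0$ for even $j$ and $1$ for odd $j$. Using (7) and $t\epsilon^\ell=8^\ell$, we get

$$\begin{aligned}
p_\ell(x_j)&\le3^\ell t^{-j}<\tfrac12 8^\ell t^{-j}\le tq_\ell(x_j)&&\text{for even }j,\\
tq_\ell(x_j)&\le3^\ell t^{-j}<\tfrac12 8^\ell t^{-j}\le p_\ell(x_j)&&\text{for odd }j.
\end{aligned}$$

So the linear function $p_\ell-tq_\ell$ alternates strictly in sign at $x_0,\dots,x_N$. It is monotone on each segment, so the walk has at least $N$ segments. □

### 4.2 Diffuse subroutines

**Theorem 2.** *Let $\ell\ge1$ and $k\ge2$ be integers, let $\Phi\ge1$ and $0<\rho<1$, and put $N=k^\ell$. There is a linear program over a simple polytope, with $n=4\ell+1$ variables, $m=(3k+7)\ell+2$ inequalities and encoding length*

$$O\big(mn^3N\log(Nm\Phi/\rho)\big),$$

*and a starting vertex adjacent to the optimum, such that Algorithm CHORD with any $\Phi$-diffuse subroutine takes at least $N/n$ phases with probability at least $1-\rho$.*

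For $k=2$ this is a lower bound of $2^{(n-1)/4}/n$ phases with fewer than $4n$ inequalities. To prove the theorem, we show that a diffuse run is likely to be a walk. The next definition and two lemmas apply to any input of Algorithm CHORD.

**Definition 4.** *Let $0<\delta\le1$. A step from $(z,F)$ to $(z',F')$, with $K=F_z$, is $\delta$-stable if $F'$ is a facet of $F$ and*

$$z'+\delta\big((K-K)\cap\operatorname{lin}F'\big)\subseteq P.$$

**Lemma 7.** *With a $\Phi$-diffuse subroutine, the probability that a step is not $\delta$-stable, conditioned on the history, is at most $\Phi m^2n\delta$.*

*Proof.* Let $d=\dim F$ and $D=K-K$. A step with $d=1$ is always stable, so assume $d\ge2$.

Let $G$ be a facet of $F$ containing $z'$. If $z'+\delta(D\cap\operatorname{lin}G)\subseteq P$, then $z'$ lies in the relative interior of $G$, and the step is stable. So an unstable step gives a facet $G$ of $F$ and an inequality $a_j\cdot x\le b_j$ such that $z'$ belongs to the convex set

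$$S=\{x\in G\cap K:\ b_j-a_j\cdot x<\delta\,a_j\cdot s\}.$$

Here $s$ is a fixed maximizer of $a_j\cdot s$ over $D\cap\operatorname{lin}G$, and $a_j\cdot s>0$. The target $y$ then lies in the cone $C=\operatorname{conv}(S\cup\{z\})\subseteq K$. There are at most $m^2$ pairs $(G,j)$, so it suffices to show that $\operatorname{vol}C\le d\delta\operatorname{vol}K$.

If $z$ lies in the affine hull of $G$, then $\operatorname{vol}C=0$. Otherwise, the sections of $C$ parallel to $G$ are copies of $S$ scaled by factors at most $1$. A line parallel to $s$ meets $S$ in length at most $\delta\|s\|$, so the same is true of $C$. Let $V$ be the $(d-1)$-volume of the orthogonal projection of $K$ along $s$. Then

$$\operatorname{vol}C\le\delta\|s\|V.$$

The lengths of the chords of $K$ parallel to $s$ form a nonnegative concave function on that projection. Its maximum is at least $\|s\|$, because $s\in K-K$. The region under its graph thus contains a cone of height $\|s\|$ over the projection. Hence $\operatorname{vol}K\ge\|s\|V/d$, which gives the required bound. □

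**Lemma 8.** *A phase whose steps are all $\delta$-stable is a $\delta^n$-descent.*

*Proof.* Let the phase visit $(z_0,F_0),\dots,(z_n,F_n)$, where $F_0=P$. Put $K_i=(F_i)_{z_i}$ and $D_i=K_i-K_i$. The objective never decreases, so every $z_i$ lies in $K_0$.

If $s\in D_{i-1}\cap\operatorname{lin}F_i$, then both points $z_i\pm\delta s$ lie in $F_i$. At least one of them lies in $K_i$, as does $z_i$, so $\delta s\in D_i$. By induction,

$$\delta^i(D_0\cap\operatorname{lin}F_i)\subseteq D_i.$$

Apply this inclusion with index $i-1$, and then use the stability of step $i$. This gives $z_i+\delta^i(D_0\cap\operatorname{lin}F_i)\subseteq P$. Since $\delta^n\le\delta^i$, the lemma follows. □

*Proof.* (of Theorem 2.) Let $\delta$ be the largest power of two not exceeding $\rho/(N\Phi m^2n)$, and let $\eta=\delta^n$. Take $P(\ell,k,\eta)$ with starting vertex $e_g$. Lemma 4 gives simplicity, adjacency to the optimum and the encoding length.

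By Lemma 7, with probability at least $1-\rho$ no unstable step occurs among the first $N$ steps. Suppose that this event holds and that the run ends in fewer than $N/n$ phases. Then it has fewer than $N$ steps, and by Lemma 8 it is an $\eta$-walk. This contradicts Theorem 1. □

### 4.3 Dependence on the input length

For $n\ge5$ and $m\ge7n$, define

$$N(m,n)=\lfloor m/n\rfloor^{\lfloor(n-1)/4\rfloor}.$$

**Corollary 1.** *Let $n\ge5$, $m\ge7n$ and $\Phi\ge2$. Consider programs with at most $n$ variables and at most $m$ inequalities, each with a given starting vertex.*

1. *For every $\rho\in(0,1)$, there is such a program on which every $\Phi$-diffuse subroutine takes at least $N(m,n)/n$ phases with probability at least $1-\rho$.*
2. *There is an absolute constant $C$ such that, for every $L\ge Cm^6\log\Phi$, some such program has encoding length at most $L$ and forces every $\Phi$-diffuse subroutine to take at least*
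$$\min\left\{\frac{N(m,n)}{n},\ \frac{L}{Cm^6\log\Phi}\right\}$$
*phases with probability at least $1/2$.*

*Proof.* Let $k=\lfloor m/n\rfloor\ge7$. For $1\le\ell\le\lfloor(n-1)/4\rfloor$, the program of Theorem 2 has at most $n$ variables, and its number of inequalities is

$$(3k+7)\ell+2\le k(n-1)+2\le m.$$

The largest $\ell$ gives part 1.

For part 2, take $\rho=1/2$. Since $\log k^\ell=O(m)$, the encoding length is at most $Cm^5k^\ell\log\Phi$ for an absolute constant $C$. Choose the largest admissible $\ell$ for which this is at most $L$. The assumption on $L$ ensures that $\ell=1$ qualifies. Then either $k^\ell=N(m,n)$, or

$$\frac{k^\ell}{n}>\frac{L}{Cm^5kn\log\Phi}\ge\frac{L}{Cm^6\log\Phi}.\qquad\square$$

Neither term can be improved much. No run has more phases than $P$ has vertices, and there are at most $\binom mn\le(em/n)^n$ of these. By Lemma 1, the $\Phi$-diffuse subroutine NOISY($\Phi^{-1/n}$) aimed at the optimum takes $O(1+nL/\log\Phi)$ phases.

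For SAMPLE we have $\log\Phi=O(n\log n)$. So its $O(nL)$ bound is tight up to a factor polynomial in $m$, for input lengths up to $N(m,n)$.

## 5 Discussion

Algorithm CHORD with SAMPLE has every property used in the heuristic of [BV10]. It is affine-invariant, it moves from vertex to vertex through the interior, and its chords are likely to meet the unit ball in isotropic position. Its number of phases is polynomial but not strongly polynomial. Better targets cannot repair this unless they are extremely precise. By Corollary 1, a polynomial bound on the number of phases requires $\log\Phi\ge L/\mathrm{poly}(m)$ in high dimension, even for a rule that knows where the optimum is.

The lower bound relies on two features of the model, and on our instances both are needed. Without noise, one chord aimed at the optimum solves the program. Without the release of all constraints, an algorithm can follow the single improving edge at $e_g$ and finish at once, as Algorithm AFFINE and the simplex method do. On these instances, the move into the interior is exactly what makes the run long.

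We leave two questions open. The first concerns the exact centroid of $K$ as the target. This rule is also polynomial, by the proof of Lemma 1. Theorem 1 applies to those of its runs whose steps are stable enough, but we have not shown that its steps are stable. The second concerns the exponent. For fixed $n$, our bound is of order $m^{\lfloor(n-1)/4\rfloor}$, whereas deformed products force $\Theta(m^{\lfloor n/2\rfloor})$ pivots for several classical rules [AZ99]. Half of our variables are lateral, and it would be interesting to know whether that cost can be avoided.
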